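# On the limits of regularizing Nikaido–Isoda functionals for aggregative games in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ulbrich and Wachter proved that regularized and localized Nikaido–Isoda merit functions of non-convex games are continuously differentiable if the regularization makes the players' responses unique. We study when a differentiable merit function can be obtained at all. We treat aggregative games with at least two players, fixed strategy sets, and a positive Tikhonov parameter, and we allow every nonnegative, weakly lower semicontinuous $C^1$ penalty $q(v-u)$ with $q(0)=0$. If such penalties give a merit function that vanishes at an interior quasi-Nash equilibrium and is differentiable nearby, then a quadratic penalty does so as well. We then consider tracking games for the Dirichlet problem $-\Delta y+g(y)=\sum_i u^i$ in two or three dimensions. For $g(y)=|y|^{p-1}y$ with $1<p<2$, ball constraints, and targets that are nonzero almost everywhere, every penalty leaves a dense set of points of nondifferentiability. For nondecreasing $g\in C^1$ with $g(0)=0$, differentiability near the feasible set can be achieved for all data if and only if $g'$ is locally Lipschitz continuous.

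**KEYWORDS**
Nash equilibrium problems; Nikaido–Isoda function; proximal regularization; semilinear elliptic equations; nonuniqueness of optimal controls

**AMS CLASSIFICATION**
91A10; 49J50; 49J52; 49K20; 90C48

## 1. Introduction

This work concerns the smoothness that regularization can give to merit functions of non-convex games. Such functions go back to Nikaido and Isoda [12]. For jointly convex games in finite dimensions, a quadratic proximal term yields a continuously differentiable merit function for normalized equilibria [17]. Convex games in Banach spaces were treated in [10].

Ulbrich and Wachter [16], see also [8], extended this approach to non-convex objectives that consist of a compact $C^1$ part and a Tikhonov term. They add a proximal term in a weaker norm and, optionally, a convex penalty or barrier that localizes the responses. Their Theorems 5.1, 5.2, 5.4, and 5.5 give continuous differentiability, provided that these terms make the responses unique on an open set. The theorems do not say for which games such terms exist.

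Converse results are known for quadratic terms. Local continuous differentiability of a squared distance function characterizes prox-regular sets [14], and in $\mathbb R^n$ an everywhere single-valued proximal map forces convexity up to a quadratic [18]. For non-quadratic penalties, sufficient conditions for smoothness are given in [11]. For a single player, such penalties can succeed where quadratic ones fail, see Example 3.4. In optimal control, Pighin [13] and Christof and Hafemeyer [3] showed that nonlinear tracking problems have several global solutions for suitable data, while [1] gives conditions for uniqueness. As noted in [3, Section 4], the results there do not tell how often nonuniqueness occurs.

In contrast, we fix a game and consider all penalties at once. The players interact through the sum of their strategies, their strategy sets are fixed, and the Tikhonov parameter is positive. We obtain three results.

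1. If some $C^1$ penalties give a merit function that vanishes at an interior quasi-Nash equilibrium and is differentiable nearby, then the objectives are locally convex up to a quadratic form. For the penalties of [16], this form can be chosen compact. At such points, localization covers no game that a compact proximal term cannot cover (Theorem 3.1).
2. Tracking games for $-\Delta y+|y|^{p-1}y=\sum_iu^i$ with $1<p<2$, in dimension two or three, satisfy the standing assumptions of [16, Section 5]. With ball constraints and targets that are nonzero almost everywhere, no penalty makes the merit function differentiable on any nonempty open set (Theorem 4.1). This includes the Thomas–Fermi equation, where $p=3/2$. The associated optimal control problem has several global solutions for a dense set of source terms (Corollary 4.4).
3. For general nondecreasing $C^1$ nonlinearities, local Lipschitz continuity of the derivative is necessary and sufficient for a differentiable merit function to exist for all data (Theorem 4.5).

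The mechanism is specific to games. An opponent can move the argument of a player's cost without moving the argument of the penalty. Differentiability therefore forces a minimality inequality on an open set of *pairs* of arguments. We evaluate this inequality at a point where the penalty has bounded curvature.

Barriers are covered as long as the responses stay in the interior of their domain, as required in [16]. We do not treat active strategy-dependent constraints or a vanishing Tikhonov parameter.

Section 2 fixes the setting. Section 3 derives convexity from differentiability, and Section 4 applies this to semilinear equations. Two density results are proved in Appendix A.

## 2. Preliminaries

Let $E$ be a real separable Hilbert space with inner product $(\cdot,\cdot)$. An operator on $E$ is called *positive* if it is bounded, self-adjoint, and positive semidefinite. We write $P_X$ and $N_X$ for the projection onto and the normal cone of a closed convex set $X$.

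For $u\in U:=E^N$, let $\sigma(u)=\sum_ju^j$ and $\sigma_{-i}(u)=\sigma(u)-u^i$. Player $i\in[N]:=\{1,\dots,N\}$ minimizes

$$\theta_i(u)=J_i(\sigma(u))+\tfrac\gamma2\|u^i\|^2$$

over $u^i\in\mathcal X_i$. We set $\mathcal X=\Pi_i\mathcal X_i$ and impose the following conditions throughout.

**Assumption 2.1.**

(G1) $N\ge2$ and $\gamma>0$.

(G2) Each $\mathcal X_i\subset E$ is nonempty, convex, closed, and bounded.

(G3) $J_i=\tilde J_i\circ\iota$, where $\iota$ is a compact linear operator from $E$ into a normed space $\widetilde E$ and $\tilde J_i:\widetilde E\to\mathbb R$ is continuously differentiable.

Thus $J_i$ is $C^1$ and weakly sequentially continuous, and the game belongs to the class of [16, Section 5]. A point $u\in\mathcal X$ is a *quasi-Nash equilibrium* (QNE) if $-\nabla J_i(\sigma(u))-\gamma u^i\in N_{\mathcal X_i}(u^i)$ for all $i$. Such points exist by [16, Section 3.2].

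We merge the proximal term and the localization term into one function.

**Definition 2.2.** A *kernel* is a weakly sequentially lower semicontinuous function $q:E\to[0,\infty]$ that is $C^1$ on $D:=\operatorname{int}\operatorname{dom}q$, with $0\in D$ and $q(0)=0$. It is *compact* if $q$ and $\nabla q$ are weakly to strongly sequentially continuous on $D$. It is *quadratic* if $q=\frac12(Q\,\cdot,\cdot)$ with $Q$ positive.

Given kernels $q_i$ with corresponding sets $D_i$, we define

$$f_i(u,v)=\theta_i(v,u^{-i})+q_i(v-u^i),\qquad \phi_i(u)=\inf_{v\in\mathcal X_i}f_i(u,v),\qquad V_q=\sum_i(\theta_i-\phi_i).$$

A *response* of player $i$ to $u$ is a minimizer $v$ of $f_i(u,\cdot)$ on $\mathcal X_i$ with $v-u^i\in D_i$. An open set $A\subset U$ is *admissible* if every player has a response to every $u\in A$. If all kernels are finite, then every open set is admissible.

A response $v$ satisfies the optimality condition

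$$v=\pi_i(w,z):=P_{\mathcal X_i}\big(-\tfrac1\gamma[\nabla J_i(w)+\nabla q_i(z)]\big),\qquad w=v+\sigma_{-i}(u),\quad z=v-u^i.\tag{1}$$

For $u\in\mathcal X$ we have $V_q(u)\ge0$, with equality exactly if each $u^i$ is a response. In that case $u$ is a QNE, since $\nabla q_i(0)=0$. If $u^i$ minimizes $\theta_i(\cdot,u^{-i})$ on $\mathcal X_i$, then it is a response for every kernel.

**Remark 1.** For our games, the functions $V_\alpha$ and $\widetilde V_\alpha$ of [16] equal $V_q$ with $q_i=\frac\alpha2\|\iota_{H_i}\cdot\|_{H_i}^2$, where $\iota_{H_i}$ is compact and injective. Their localized versions, with $\widetilde F_i(u)=\mathcal X_i$ and $\widetilde{\mathcal X}(u)=\mathcal X$, arise by adding a convex term to $q_i$. Under [16, Assumption 5.3], the sum is a compact kernel and the set $A$ of that assumption is admissible. Here the convex term is replaced by its lower semicontinuous hull. This does not change $\phi_i$ on $A$, as one sees by approaching any competitor along the segment from a response.

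**Proposition 2.3.** *Let $A$ be admissible. Then each $\phi_i$ is continuous on $A$. If $V_q$ is Gâteaux differentiable at $u\in A$, then so is $\phi_i$, and $\phi_i'(u)=\partial_uf_i(u,v^i)$ for every response $v^i$.*

*Proof.* Let $v^i$, $i\in[N]$, be responses to $u$. The function $f_i(\cdot,v^i)$ is $C^1$ near $u$ and touches $\phi_i$ from above at $u$. This gives upper semicontinuity. If $u_n\to u$, then responses $v_n$ to $u_n$ have weakly convergent subsequences. Along any of them, with limit $v$, we have $\phi_i(u)\le f_i(u,v)\le\liminf f_i(u_n,v_n)$. This gives lower semicontinuity.

The functions $f_i(\cdot,v^i)-\phi_i$ are nonnegative and vanish at $u$. If $V_q$ is Gâteaux differentiable at $u$, then so is their sum, with derivative zero. Hence each of them has Gâteaux derivative zero at $u$. □

The next result is a variant of Danskin's theorem [5, 16].

**Proposition 2.4.** *Let $q_i$ be quadratic. If $v$ is the only response of player $i$ to $u$, then responses to $u_n\to u$ converge to $v$ in norm. If the response is unique on an open set, then $\phi_i$ is $C^1$ there.*

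*Proof.* Let $v_n$ be responses to $u_n$. By the preceding proof, every weak cluster point is a response to $u$. Thus $v_n\rightharpoonup v$ and $f_i(u_n,v_n)\to f_i(u,v)$. Weak continuity of $J_i$, weak lower semicontinuity of $q_i$, and $\gamma>0$ give $\limsup\|v_n\|\le\|v\|$. Hence $v_n\to v$. The second assertion follows from

$$f_i(u_n,v_n)-f_i(u,v_n)\le\phi_i(u_n)-\phi_i(u)\le f_i(u_n,v)-f_i(u,v)$$

and the joint continuity of $\partial_uf_i$. □

## 3. Convexity as a consequence of differentiability

### 3.1. Reduction to quadratic kernels

**Theorem 3.1.** *Let $\bar u\in\operatorname{int}\mathcal X$ be a QNE. The following assertions are equivalent.*

1. *There are kernels such that $V_q(\bar u)=0$ and $V_q$ is Gâteaux differentiable on an admissible neighborhood of $\bar u$.*
2. *There is a positive operator $Q$ such that all functions $J_i+\frac12((\gamma I+Q)\,\cdot,\cdot)$ are convex on a ball around $\sigma(\bar u)$.*
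3. *There is an injective positive operator $Q$ such that, for $q_i=\frac12(Q\,\cdot,\cdot)$, the function $V_q$ vanishes at $\bar u$ and is $C^1$ near $\bar u$.*

*The assertions remain equivalent if the kernels in 1 and the operators in 2 and 3 are required to be compact.*

In the compact case, the kernel in assertion 3 is a proximal term of [16] with $\iota_{H_i}=Q^{1/2}$.

We prepare the proof with two propositions, which also hold away from equilibria and for active constraints. Both use the following setting.

**Standing Assumption.** The function $V_q$ is Gâteaux differentiable on an admissible set $A$, and $\bar v$ is a response of a fixed player $i$ to some $\bar u\in A$. We put $\bar w=\bar v+\sigma_{-i}(\bar u)$ and $\bar z=\bar v-\bar u^i$. We drop the index $i$ and write $X=\mathcal X_i$ and $k=\frac\gamma2\|\cdot\|^2$.

The first proposition says that all stationary points near a response are global minimizers. Its use of Ekeland's principle is modeled on convexity proofs for Chebyshev sets, see [2].

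**Proposition 3.2.** *For all $(w,z)$ near $(\bar w,\bar z)$, the point $v=\pi(w,z)$ satisfies*

$$J(w+h)+q(z+h)+k(v+h)\ge J(w)+q(z)+k(v)\qquad\forall\,h\in X-v.\tag{2}$$

*Proof.* The player's problem depends on $u$ only through $(a,b)=(u^i,\sigma_{-i}(u))$. Since $N\ge2$, this linear map has a bounded linear right inverse and maps $A$ onto an open set $O\subset E\times E$. By Proposition 2.3,

$$\phi(a,b)=\min_{v\in X}\,[J(v+b)+q(v-a)+k(v)]$$

is continuous and Gâteaux differentiable on $O$. Its gradient is $(-\nabla q(v-a),\nabla J(v+b))$ for any response $v$.

Choose $r>0$ such that $(v-z,w-v)\in O$ whenever $v,w,z$ are within distance $r$ of $\bar v,\bar w,\bar z$. Let $\bar\xi=\nabla J(\bar w)+\nabla q(\bar z)$. Choose $\delta\in(0,r]$ such that

$$z\in D,\qquad\|\nabla J(w)+\nabla q(z)-\bar\xi\|\le\gamma r/8$$

whenever $w,z$ are within distance $2\delta$ of $\bar w,\bar z$. For $w,z$ within distance $\delta$, define

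$$G(h)=J(w+h)+q(z+h),\qquad \Lambda(v)=G(0)+k(v)-\phi(v-z,w-v).$$

The function $\Lambda$ is continuous and nonnegative on $X_r=X\cap\overline B_r(\bar v)$. The equation $\Lambda(v)=0$ is equivalent to (2).

We first bound $\Lambda$ from below for $v\in X_r$ with $\|v-\bar v\|\ge r/2$. Let $t=\delta/r$ and $h=t(\bar v-v)$. We use the competitor $v+h\in X$, the convexity of $k$, and the optimality condition $(\bar\xi+\gamma\bar v,v-\bar v)\ge0$ to obtain

$$\begin{aligned}\Lambda(v)&\ge G(0)-G(h)+k(v)-k(v+h)\\&\ge t\big[(\bar\xi,v-\bar v)-\tfrac{\gamma r}8\|v-\bar v\|+k(v)-k(\bar v)\big]\\&\ge t\|v-\bar v\|\big[\tfrac\gamma2\|v-\bar v\|-\tfrac{\gamma r}8\big]\ge\frac{\gamma r\delta}{16}.\end{aligned}$$

On the other hand, $\Lambda(\bar v)\to0$ as $(w,z)\to(\bar w,\bar z)$. Fix any $(w,z)$ so close that $\Lambda(\bar v)<\gamma r\delta/16$.

Ekeland's variational principle [6] gives $v_n\in X_r$ with

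$$\Lambda(v_n)\le\Lambda(\bar v),\qquad\Lambda(v)\ge\Lambda(v_n)-\tfrac1n\|v-v_n\|\quad\forall\,v\in X_r.$$

By the lower bound, $\|v_n-\bar v\|<r/2$. Let $v_n+h_n$ be a response at $(a,b)=(v_n-z,w-v_n)$ and put $\xi_n=\nabla G(h_n)$. The Gâteaux gradient of $\Lambda$ at $v_n$ is $\gamma v_n+\xi_n$, and $v_n+sh_n\in X_r$ for small $s>0$. Hence

$$(\gamma v_n+\xi_n,h_n)\ge-\tfrac1n\|h_n\|.$$

Optimality of the response gives $(\gamma(v_n+h_n)+\xi_n,h_n)\le0$. Subtracting, we find $\gamma\|h_n\|\le1/n$.

By (1), $v_n+h_n=\pi(w+h_n,z+h_n)$, so $v_n\to\pi(w,z)$. Moreover,

$$\Lambda(v_n)=G(0)-G(h_n)+k(v_n)-k(v_n+h_n)\to0.$$

Therefore $\Lambda(\pi(w,z))=0$. □

In (2), we can choose $z$ independently of $w$. This removes the kernel from the inequality. We write

$$\mathcal R_w(h)=J(w+h)-J(w)-(\nabla J(w),h).$$

**Proposition 3.3.** *Let $\mathcal N$ be a neighborhood of $\bar v$. There are an open neighborhood $W$ of $\bar w$, a number $\delta>0$, and a positive operator $Q$ with the following property. For every $w\in W$, there are $v\in X\cap\mathcal N$ and $\nu\in N_X(v)$ such that*

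$$\mathcal R_w(h)\ge(\nu,h)-\tfrac12((\gamma I+Q)h,h)\qquad\forall\,h\in X-v,\ \|h\|\le\delta.\tag{3}$$

*If $q$ is compact, then $Q$ can be chosen compact. If $\bar v\in\operatorname{int}X$, then $W$ and $\delta$ can be chosen such that (3) holds with $\nu=0$ for all $\|h\|\le\delta$.*

*Proof.* Choose open neighborhoods $W$ of $\bar w$ and $Z\subset D$ of $\bar z$ such that (2) holds and $\pi(w,z)\in\mathcal N$ on $W\times Z$. Proposition A.1 gives $z\in Z$, $\delta>0$, and a positive $Q$, compact if $q$ is, with

$$q(z+h)\le q(z)+(\nabla q(z),h)+\tfrac12(Qh,h)\qquad\text{for }\|h\|\le\delta.$$

Put $v=\pi(w,z)$ and $\nu=-\nabla J(w)-\nabla q(z)-\gamma v\in N_X(v)$. Inserting the bound for $q$ into (2) gives (3). For the last assertion, shrink $\mathcal N$ and $\delta$ until $\mathcal N+\overline B_\delta(0)\subset X$. □

*Proof of Theorem 3.1.* 1 ⇒ 2: Each $\bar u^i$ is an interior response to $\bar u$. By Proposition 3.3, there are positive operators $Q_i$ such that $F_i=J_i+\frac12((\gamma I+Q_i)\,\cdot,\cdot)$ satisfies

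$$F_i(w+h)\ge F_i(w)+(\nabla F_i(w),h)$$

for $w$ near $\sigma(\bar u)$ and $\|h\|\le\delta$. Thus $F_i$ is convex on a small ball. Take $Q=\sum_iQ_i$.

2 ⇒ 3: Fix a compact, injective, positive operator $Q_0$ and use the kernel $\frac12((Q+\alpha Q_0)\,\cdot,\cdot)$ with $\alpha>0$. There is $r>0$, independent of $\alpha$, such that $f_i(u,\cdot)$ is strictly convex on $B_r(\bar u^i)$ whenever $\|u-\bar u\|<r$. Since $\bar u$ is a QNE, $\bar u^i$ is the only minimizer of $f_i(\bar u,\cdot)$ on this ball.

Let $v_n$ be responses to $\bar u$ for parameters $\alpha_n\to\infty$. Then

$$\theta_i(v_n,\bar u^{-i})+\tfrac{\alpha_n}2\|Q_0^{1/2}(v_n-\bar u^i)\|^2\le\theta_i(\bar u).$$

The first term is bounded below, so $v_n\rightharpoonup\bar u^i$. The same inequality now gives $\limsup\|v_n\|\le\|\bar u^i\|$, and hence $v_n\to\bar u^i$.

We can therefore fix $\alpha$ such that $\bar u^i$ is the only response to $\bar u$, for all $i$. In particular, $V_q(\bar u)=0$. By Proposition 2.4, the responses to nearby points lie in $B_r(\bar u^i)$. They are unique by strict convexity, so $V_q$ is $C^1$ near $\bar u$.

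The implication 3 ⇒ 1 is immediate. All three steps preserve compactness. □

### 3.2. Examples

**Example 3.4 (a second player is needed).** Let $N=1$, $\mathcal X=[-1,1]$, $\theta(u)=-|u|^{3/2}$, and $q(z)=2|z|^{3/2}$. The derivative of $f(u,\cdot)$ has the sign of $3v-4u$. Near $0$, the response is therefore $4u/3$ and

$$V_q(u)=(2/\sqrt3-1)|u|^{3/2}.$$

Assertion 1 of Theorem 3.1 holds at $\bar u=0$, whereas assertions 2 and 3 fail.

**Example 3.5 (compact kernels are less powerful).** Let $E=\ell^2$, let $\mathcal X_i$ be the unit ball, and let

$$J_i(w)=2\gamma\sum_{n\ge1}4^{-n}\cos(2^nw_n).$$

Condition (G3) holds with $\iota w=(2^{-n/2}w_n)_n\in\ell^2$, since the differentiated series for $\tilde J_i$ converges uniformly. The origin is a QNE. As $\nabla J_i$ is $2\gamma$-Lipschitz, assertion 2 holds with $Q=\gamma I$.

Convexity along the unit vector $e_n$ requires $(Qe_n,e_n)\ge\gamma$, so $Q$ cannot be compact. Thus a noncompact quadratic kernel satisfies assertion 1, and no compact kernel does.

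**Example 3.6 (arrival time).** The obstruction also occurs for smooth dynamics. Let $E=L^2(0,1)$ and $\mathcal X_i=\overline B_{1/(3N)}(0)$. Choose a smooth function $\beta:\mathbb R\to[\frac35,2]$ that equals the identity on $[\frac23,\frac43]$. Let $J_i(w)$ be the time $T$ at which the solution of

$$\dot x(t)=\beta\Big(1+\int_0^tw\Big),\qquad x(0)=0,$$

reaches $1/2$. By the implicit function theorem, (G3) holds with $\iota w=\int_0^\cdot w\in C[0,1]$.

For $\|w\|\le1/3$, the dynamics are $\ddot x=w$, and $\nabla J_i(w)=-(T-\cdot)_+/\dot x(T)$ has norm less than one. Hence all QNE are interior if $\gamma\ge3N$. For continuous $w$ with $\|w\|<1/3$, the second derivative of $J_i$ in the constant direction $1$ is

$$\frac{T^3}{\dot x(T)^2}-\frac{w(T)\,T^4}{4\dot x(T)^3}.$$

We can add to $w$ a continuous $\psi$ with arbitrarily small norm, arbitrarily large $\psi(T)$, and $\int_0^T(T-t)\psi\,dt=0$. This leaves $T$ unchanged and makes the second derivative arbitrarily negative. Continuous functions are dense, so assertions 1–3 fail at every interior QNE.

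## 4. Games with a semilinear elliptic state equation

**Standing Assumption.** The set $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain with smooth boundary, and $E=L^2(\Omega)$. The function $g\in C^1(\mathbb R)$ is nondecreasing with $g(0)=0$. We have $J_i(w)=\frac12\|S(w)-y_i\|^2$ with targets $y_i\in E$, where $y=S(w)$ solves

$$-\Delta y+g(y)=w\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.$$

We use the following standard facts [9, 15]. The space $Y=H^2(\Omega)\cap H^1_0(\Omega)$ embeds compactly into $C(\overline\Omega)$. The map $S:E\to Y$ is bijective and bounded on bounded sets. By the inverse function theorem, it is a $C^1$ diffeomorphism with $S'(w)=L_y^{-1}$, where $L_y=-\Delta+g'(y)$. The strong maximum principle gives $L_y^{-1}h>0$ in $\Omega$ if $h\ge0$ and $h\ne0$.

The gradient $\nabla J_i(w)$ is the adjoint state $\lambda=L_y^{-1}(y-y_i)$. The map $w\mapsto\lambda\in Y$ is continuous and bounded on bounded sets.

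Let $\rho(s,\tau)=g(s+\tau)-g(s)-g'(s)\tau$ and $\eta=S(w+h)-S(w)$. Then $h=L_y\eta+\rho(y,\eta)$. Testing with $\lambda$, and testing with $\eta$ and using the monotonicity of $g$, we obtain

$$\mathcal R_w(h)=\tfrac12\|\eta\|^2-\int_\Omega\lambda\,\rho(y,\eta)\,dx,\qquad\|\eta\|\le C\|h\|_{H^{-1}}.\tag{4}$$

To verify (G3), let $K=(-\Delta)^{-1}$ and $T(y)=y+Kg(y)$ on $C(\overline\Omega)$. By monotonicity, $T$ and $T'(y)$ are injective. Since $T'(y)$ is a compact perturbation of the identity, it is invertible. Hence $T^{-1}$ is $C^1$ on the open range of $T$. This range contains $Y$, and $S=T^{-1}\circ K$. Thus (G3) holds with $\iota=K$ and $\widetilde E=(Y,\|\cdot\|_\infty)$.

### 4.1. Power nonlinearities

By a *ball* of controls we mean $\overline B_R(0)\subset E$ with $R>0$. A *box* is a set $\{v\in E:v_a\le v\le v_b\text{ a.e.}\}$ with constants $v_a<0<v_b$. An element of a box is *bang-bang* if it lies in $\{v_a,v_b\}$ almost everywhere.

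**Theorem 4.1.** *Let $g(s)=|s|^{p-1}s$ with $1<p<2$, and let $y_1\ne0$ almost everywhere. Let the kernels be arbitrary and let $A$ be admissible.*

1. *If $\mathcal X_1$ is a ball, then the points at which $V_q$ is not Gâteaux differentiable are dense in $A$.*
2. *If $\mathcal X_1$ is a box, then $A$ contains such a point as soon as some response of player 1 to a point of $A$ is not bang-bang. This condition holds if $A\supset\mathcal X$ or if $V_q$ has a zero in $A\cap\mathcal X$.*

In case 1, the uniqueness hypotheses of [16, Section 5] thus fail on every nonempty open set, for every choice of the terms in Remark 1. If all $\mathcal X_i$ are balls and $A\supset\mathcal X$, then the feasible points of nondifferentiability are dense in $\mathcal X$. In case 2, we do not claim that the point is feasible.

Although $g$ is smooth away from zero, its singularity is visible at a dense set of controls. The next two propositions show this under the hypotheses of the theorem. They refer to $J=J_1$.

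**Proposition 4.2.** *Every nonempty open set $W\subset E$ contains a point $w$ with the following property. Up to a null set, the zero set of $y=S(w)$ is an open Euclidean ball $B$ with $\overline B\subset\Omega$, and the adjoint state has no zero in $\overline B$.*

*Proof.* By Proposition A.2, the open set $S(W)$ contains a function $y^0$ that vanishes on an open ball $B_0\subset\Omega$. Its adjoint state satisfies $L_{y^0}\lambda^0=-y_1$ on $B_0$, so it does not vanish identically there. Choose a ball $B$ with $\overline B\subset B_0$ and $\lambda^0\ne0$ on $\overline B$.

Let $\psi\in Y$ vanish on $\overline B$ and be positive on $\Omega\setminus\overline B$. The zero sets of $y^0+\varepsilon\psi$ in $\Omega\setminus\overline B$ are disjoint for different $\varepsilon$. All but countably many are therefore null sets. Take $y=y^0+\varepsilon\psi$ for a sufficiently small such $\varepsilon$. □

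**Proposition 4.3.** *Let $w$ and $B$ be as in Proposition 4.2. If $h_t=th+o(t)$ in $E$ as $t\downarrow0$, then*

$$\lim_{t\downarrow0}t^{-p}\mathcal R_w(h_t)=-\mathcal I(h),\qquad\mathcal I(h):=\int_B\lambda\,g(S'(w)h)\,dx.$$

*Proof.* Let $\eta_t=S(w+h_t)-S(w)$. Then $\eta_t/t\to S'(w)h$ uniformly. Since $g'$ is Hölder continuous with exponent $p-1$, we have $|\rho(s,\tau)|\le C|\tau|^p$. Hence $t^{-p}\rho(y,\eta_t)$ is uniformly bounded.

At every point with $y\neq0$, this quotient is $O(t^{2-p})$. On $B$, it equals $g(\eta_t/t)$. The assertion follows from (4) and dominated convergence. □

*Proof of Theorem 4.1.* Open subsets of $A$ are admissible. In both cases it therefore suffices to assume that $V_q$ is Gâteaux differentiable on $A\neq\emptyset$ and to derive a contradiction.

Let $\bar v$ be a response of player 1 to a point of $A$. In case 1, let $\mathcal N=E$. In case 2, choose $\bar v$ not bang-bang and let $\mathcal N$ be the complement of the closed set of bang-bang elements. Apply Proposition 3.3, choose $w\in W$ by Proposition 4.2, and let $v,\nu$ be as in (3).

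Call $h\in E$ *two-sided* if, for both signs and small $t>0$, there are $h_t=\pm th+o(t)$ with $v+h_t\in\mathcal X_1$ and $(\nu,h_t)=O(t^2)$. For such $h$, inequality (3) gives $\mathcal R_w(h_t)\ge-Ct^2$. Since $p<2$ and $\mathcal I$ is odd, Proposition 4.3 yields

$$\mathcal I(h)=0\qquad\text{for every two-sided }h.\tag{5}$$

*Case 1.* Every $h\perp v$ is two-sided. This is clear if $\|v\|<R$, since then $\nu=0$. If $\|v\|=R$, then $\nu$ is a multiple of $v$, and we take

$$h_t=R\frac{v\pm th}{\|v\pm th\|}-v=\pm th+O(t^2).$$

Choose $\zeta_1,\zeta_2,\zeta_3\in C_c^\infty(B)$ with disjoint supports and $\int\lambda g(\zeta_j)\,dx=1$. For $h=L_y\sum_jc_j\zeta_j$, we have $\mathcal I(h)=\sum_jg(c_j)$. By (5), this sum vanishes on a subspace of $\mathbb R^3$ of dimension at least two.

This subspace contains a nonzero vector with $c_3=0$, which must be a multiple of $(1,-1,0)$. Likewise, it contains $(1,0,-1)$. It thus contains $(2,-1,-1)$, which gives the contradiction $2^p-2=0$.

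*Case 2.* Since $v$ is not bang-bang, the set $\{v_a+\varepsilon\le v\le v_b-\varepsilon\}$ has positive measure for some $\varepsilon>0$. Let $h$ be its indicator function. Then $v\pm th\in\mathcal X_1$ for small $t$, so $(\nu,h)=0$ and $h$ is two-sided. But $S'(w)h>0$ in $\Omega$, and $\lambda$ has a strict constant sign on $B$. Hence $\mathcal I(h)\ne0$, contradicting (5).

It remains to check the last sentence of assertion 2. Under either hypothesis, there is $u\in A\cap\mathcal X$ for which $u^1$ is a response. Indeed, take the zero of $V_q$, or let $u^1$ minimize $\theta_1(\cdot,u^{-1})$ for some feasible $u^{-1}$. By (1), $u^1=P_{\mathcal X_1}(-\lambda/\gamma)$, where $\lambda$ is the adjoint state at $\sigma(u)$. As $\lambda$ is continuous and vanishes on $\partial\Omega$, the control $u^1$ is not bang-bang. □

**Remark 2.** These games do have merit functions that characterize their QNE. By (4) and the bound on $\rho$, there is $M$ such that every player's remainder satisfies $\mathcal R_w(h)\ge-M\|h\|_{H^{-1}}^p$ for $w,w+h\in\sigma(\mathcal X)$. For the convex compact kernels $q_i=M\|\cdot\|_{H^{-1}}^p$, the zeros of $V_q$ in $\mathcal X$ are therefore exactly the QNE. It is the differentiability that cannot be recovered.

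**Corollary 4.4.** *Let $g$ and $y_1$ be as in Theorem 4.1, let $\gamma>0$ be arbitrary, and let $X$ be a ball or a box. Then the problem*

$$\min_{v\in X}\ \tfrac12\|S(v+b)-y_1\|^2+\tfrac\gamma2\|v\|^2$$

*has more than one global solution for all $b$ in a dense subset of $L^2(\Omega)$.*

*Proof.* Suppose that the solution is unique for all $b$ in a nonempty open set $O$. Consider the game with $N=2$, $\mathcal X_1=X$, $\mathcal X_2=\{0\}$, $y_2=y_1$, and $q_1=q_2=0$. By Proposition 2.4, $V_q$ is $C^1$ on $E\times O$. For a box, the responses of player 1 have the form $P_X(-\lambda/\gamma)$ and are not bang-bang. In both cases, this contradicts Theorem 4.1. □

### 4.2. General nonlinearities

**Theorem 4.5.** *Fix $\Omega$, $g$, and $N\ge2$. The following assertions are equivalent.*

1. *The derivative $g'$ is locally Lipschitz continuous.*
2. *For all data $\gamma$, $y_i$, $\mathcal X_i$, every compact injective linear operator $\iota_H$ from $E$ into a Hilbert space $H$, and every bounded open set $A\subset U$, the kernels $q_i=\frac\alpha2\|\iota_H\cdot\|_H^2$ make $V_q$ continuously differentiable on $A$ for all large $\alpha$.*
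3. *For all $\gamma>0$, all constant targets, and all balls $\mathcal X_i$, there are kernels such that $V_q$ is Gâteaux differentiable on an admissible set containing $\mathcal X$.*

*Proof.* 1 ⇒ 2: By (4), $\mathcal R_w(h)\ge-C\|h\|_{H^{-1}}^2$ for $w,w+h$ in a given bounded set. For large $\alpha$, we have the Ehrling-type inequality

$$C\|h\|_{H^{-1}}^2\le\tfrac\gamma4\|h\|^2+\tfrac\alpha2\|\iota_Hh\|_H^2\qquad\forall\,h\in E.$$

Otherwise, there would be unit vectors $h_n$ with $\iota_Hh_n\to0$ and $C\|h_n\|_{H^{-1}}^2\ge\gamma/4$. Injectivity gives $h_n\rightharpoonup0$, so $h_n\to0$ in $H^{-1}$, a contradiction. Thus $f_i(u,\cdot)$ is strongly convex on $\mathcal X_i$ for all $u\in A$, and Proposition 2.4 applies.

The implication 2 ⇒ 3 is immediate.

3 ⇒ 1: Fix $s_0\in\mathbb R$ and $\omega\in\{-1,1\}$. We show that $\omega g$ minus a quadratic function is concave near $s_0$. The two signs together imply that $g'$ is Lipschitz continuous near $s_0$.

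We first choose the data. Let $y^0\in Y$ satisfy $\min y^0<s_0-1$ and $\max y^0>s_0+1$, and put $w^0=S^{-1}(y^0)$. Let all targets equal $-\omega(\|y^0\|_\infty+2)$ and let all balls have radius $\|w^0\|+1$. Set $\bar u^2=w^0$ and $\bar u^j=0$ for $j>2$. Let $\bar u^1$ minimize $\theta_1(\cdot,\bar u^{-1})$ on $\mathcal X_1$.

Since $\frac\gamma2\|\bar u^1\|^2\le J_1(w^0)$, we can fix $\gamma$ so large that $\bar u^1$ is interior and $\bar y=S(\sigma(\bar u))$ satisfies $\|\bar y-y^0\|_\infty<1$. Then $\bar y(x_0)=s_0$ for some $x_0\in\Omega$. Moreover, $\omega(\bar y-y_1)\ge1$, so the adjoint state satisfies $\omega\bar\lambda(x_0)>0$.

The point $\bar u^1$ is a response for every kernel. Assertion 3 and Proposition 3.3 give an open neighborhood $W$ of $\sigma(\bar u)$ with

$$\mathcal R_w(h)\ge-C\|h\|^2\qquad\forall\,w\in W,\ \|h\|\le\delta.\tag{6}$$

After shrinking $W$, we have $\omega\lambda\ge c>0$ on a fixed neighborhood of $x_0$ for all $w\in W$. By Proposition A.2, $S(W)$ contains a function that equals $s_0$ on a ball $B$ in this neighborhood, with $\overline B\subset\Omega$. Adding multiples of a cutoff function, we obtain states $y^s\in S(W)$ with $y^s=s$ on $B$, for all $s$ in a compact interval $\Sigma$ around $s_0$.

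Fix $\zeta\in C_c^\infty(B)$ with $\|\zeta\|=1$. Use (4) and (6) with $w=S^{-1}(y^s)$ and

$$h=-t\Delta\zeta+g(y^s+t\zeta)-g(y^s).$$

Then $\eta=t\zeta$, and $\|h\|=O(t)$ uniformly in $s$. Hence there is $M>0$ with

$$\int_B\lambda\,\rho(s,t\zeta)\,dx\le Mt^2\qquad\text{for all }s\in\Sigma\text{ and all small }t>0.\tag{7}$$

Suppose that $s\mapsto\omega g(s)-\frac{2M}cs^2$ is not concave on $\Sigma$. Its graph then lies strictly below one of its chords somewhere. Subtracting that chord gives a local minimum at some $s\in\operatorname{int}\Sigma$. At this point, $\omega\rho(s,\tau)\ge\frac{2M}c\tau^2$ for small $|\tau|$. The integral in (7) is then at least $2Mt^2$, a contradiction. □

## Appendix A. Two density results

The first assertion below is a form of the density theorem for proximal subgradients [4]. For convex functions, see also [7]. The second assertion is the refinement needed for compact kernels.

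**Proposition A.1.** *Let $q$ be a kernel. Every nonempty open subset of $D$ contains a point $z$ for which there are $\delta>0$ and a positive operator $Q$ with*

$$q(z+h)\le q(z)+(\nabla q(z),h)+\tfrac12(Qh,h)\qquad\text{for }\|h\|\le\delta.$$

*If $q$ is compact, then $z$ and $Q$ can be chosen such that $Q$ is compact.*

*Proof.* Let $\mathcal B=\overline B_r(\bar z)$ lie in the given open set. By [4, Chapter 1, Theorem 3.1], a proper lower semicontinuous function on a Hilbert space has a proximal subgradient at a dense set of points of its domain. Apply this to the function that equals $-q$ on $\mathcal B$ and $+\infty$ elsewhere. At an interior point, a proximal subgradient equals $-\nabla q(z)$. This proves the first assertion with a multiple of the identity.

Now let $q$ be compact. Then $\nabla q(\mathcal B)$ is norm compact. Grouping an orthonormal basis into blocks, we find $M>0$ and mutually orthogonal finite-rank projections $P_j$, $j\ge0$, that sum to the identity and satisfy

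$$\|P_j\nabla q(z)\|\le M4^{-j}\qquad\forall\,z\in\mathcal B.$$

The operator $Q=\frac{4M}r\sum_j2^{-j}P_j$ is positive and compact. The function $z\mapsto q(z)-\frac12(Q(z-\bar z),z-\bar z)$ is weakly sequentially continuous on $\mathcal B$, so it has a maximizer $z$ there.

The optimality condition reads $\nabla q(z)=(Q+\mu I)(z-\bar z)$ with $\mu\ge0$. It implies $\|P_j(z-\bar z)\|\le\frac r42^{-j}$, and hence $\|z-\bar z\|\le r/2$. Thus $z$ is interior and $\nabla q(z)=Q(z-\bar z)$. Comparing $z$ with $z+h$ gives the inequality with $\delta=r/2$. □

The first part of the next proposition is a known capacity property of $H^2$. We include its short proof.

**Proposition A.2.** *Let $\Omega$ and $Y$ be as in Section 4.*

1. *For $y\in Y$ and $x_0\in\Omega$, the function $y$ is a limit in $Y$ of functions that equal $y(x_0)$ near $x_0$.*
2. *The functions that vanish on some open ball in $\Omega$ are dense in $Y$.*

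*Proof.* 1. Let $\chi\in C_c^\infty(\Omega)$ equal one near $x_0$. Subtracting $y(x_0)\chi$, we may assume $y(x_0)=0$. Let $\ell\in Y^*$ annihilate all functions that vanish near $x_0$.

The functional $\varphi\mapsto\ell(\chi\varphi)$ belongs to $H^{-2}(\mathbb R^d)$ and is supported in $\{x_0\}$. Up to a factor of modulus one, its Fourier transform is a polynomial $P$ with

$$\int_{\mathbb R^d}|P(\xi)|^2(1+|\xi|^2)^{-2}\,d\xi<\infty.$$

Since $d\ge2$, the polynomial is constant. Hence $\ell(y)=\ell(\chi^2y)$ is a multiple of $y(x_0)=0$. The Hahn–Banach theorem gives the assertion.

2. By part 1, it suffices to approximate by functions with a zero in $\Omega$. The functions $y=Kf$ with $f\in L^\infty(\Omega)$ are dense in $Y$. They satisfy $|y|\le\|f\|_\infty\varphi$, where $\varphi=K1\in C^2(\overline\Omega)$ is positive in $\Omega$.

For $b\in\partial\Omega$, let $r=|x-b|$, $R=3\operatorname{diam}\Omega$, and $\psi_b(x)=\log\log(R/r)$. Since $\varphi\le Cr$, we have

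$$|\nabla^2(\varphi\psi_b)|\le C\psi_b+\frac C{r\log(R/r)}.$$

The right-hand side is square integrable for $d\ge2$. Moreover, $\varphi\psi_b$ extends continuously by zero to $\partial\Omega$. Thus $\varphi\psi_b\in Y$.

For distinct $b,b'\in\partial\Omega$ and $\varepsilon>0$, the function $y+\varepsilon\varphi(\psi_b-\psi_{b'})$ is positive near $b$ and negative near $b'$ in $\Omega$. It therefore has a zero in $\Omega$, and it converges to $y$ in $Y$ as $\varepsilon\downarrow0$. □
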